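# A Complexity Dichotomy for Integer Optimization over Difference Constraints with Presburger Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function can be minimized in polynomial time over the integer solutions of difference constraints and bounds. This paper determines which side constraints can be added. Let $\Gamma$ be any fixed finite set of relations definable in Presburger arithmetic. With side constraints from $\Gamma$, the problem remains polynomial if every relation is closed under componentwise minimum and maximum, and the bounds that its variables impose on each other have asymptotic slopes 0 or 1. In every other case it is NP-hard.

The main new case is that of monotone inequalities in two variables. When the variables need not have prescribed bounds, optimization over such inequalities is NP-hard even with all data in $\{0,\pm1,\pm2\}$, although feasibility is then known to be polynomial. For coefficients of this size and bounds in binary, the half-integral lower bound of Hochbaum, Megiddo, Naor and Tamir is also NP-hard to compute. In contrast, for nonnegative weights and variables and two variables per inequality, a 2-approximation can be found in polynomial time whenever the nonzero coefficients are, up to sign, powers of one fixed integer.

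## 1. Introduction

We study integer programs of the following form:

$$\begin{aligned}
\text{Minimize}\quad & \sum_{j=1}^n w_jx_j\\
\text{subject to}\quad & x_j-x_i\ge c_{ij} && \text{(for given pairs } i,j)\\
& (x_{j_1},\dots,x_{j_r})\in R && \text{(for given tuples and relations } R\in\Gamma)\\
& l_j\le x_j\le u_j,\quad x_j\text{ integer} && (j=1,\dots,n).
\end{aligned}\tag{P$_\Gamma$}$$

The data are integers written in binary, the weights have arbitrary signs, and bounds may be infinite. Constraints of the first kind are *difference constraints*.

The set $\Gamma$ is finite and is not part of the input. Its members are *Presburger relations*, that is, subsets of $\mathbb Z^r$ defined by first-order formulas with addition, order and integer constants. Thus a side constraint may be a linear inequality, a congruence, a disjunction of such conditions, or a whole block of them with auxiliary variables. When $\Gamma$ is empty, the constraint matrix is totally unimodular and the problem is polynomial. We ask for which $\Gamma$ it remains so.

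The natural candidates are the *monotone* inequalities $ax_j-bx_i\ge c$ with $a,b\ge0$. Hochbaum and Naor [12] minimize any linear function over such a system by one minimum cut computation. For $m$ inequalities and variables between 0 and $U$, their graph has $O((m+n)U)$ arcs. Hochbaum, Megiddo, Naor and Tamir [11] applied this algorithm to arbitrary inequalities in two variables. They obtained a half-integral lower bound and, for nonnegative weights, a 2-approximation. Bar-Yehuda and Rawitz [1] later found a 2-approximation in time $O(nmU)$.

These running times are exponential in the length of $U$. The usual justification is the theorem of Lagarias [15] that feasibility of monotone systems is NP-complete. That theorem takes the coefficients from the input, and its difficulty is Diophantine.

The difficulty disappears when all coefficients are powers of one fixed integer: de Vlas [20] decides feasibility of such monotone systems in polynomial time. Mixing sets, which are systems of inequalities in two variables with one variable common to all, behave similarly. Optimization over them is NP-hard in general [8], but is polynomial and has a compact linear formulation when the coefficients divide each other [7]. One might therefore expect monotone inequalities with coefficients 1 and 2 to admit polynomial optimization.

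We show that they do not, unless P = NP, and that this is the missing step in a complete classification. Call a relation a *lattice* if it is closed under componentwise minimum and maximum. A lattice is described by inequalities $x_j\ge f(x_i)$ with $f$ nondecreasing. It has *unit slopes* if every asymptotic slope of these functions is 0 or 1. Our main result, Theorem 5.3, is:

> *If every relation in $\Gamma$ is a lattice with unit slopes, then (P$_\Gamma$) is solvable in polynomial time. Otherwise it is NP-hard.*

For example, the constraints "$x$ is even", "$x\ne0$", "$x\ge0$ implies $y\ge x$" and "$y=3\lceil x/3\rceil$" may all be allowed together. Any one of "$y\ge2x$", "$y=\lceil x/3\rceil$" and "$x+y\ge1$" makes the problem NP-hard. For single linear inequalities, the hardness holds even when no difference constraints are supplied.

The main reduction has further consequences for coefficients in $\{0,\pm1,\pm2\}$. It was asked in [11] whether feasibility with unbounded variables can be decided in time polynomial in the unary size of the data. For the corresponding optimization question the answer is negative unless P = NP, even for these monotone systems. Their integer hulls need not have polynomial-size extended formulations. Under the Strong Exponential Time Hypothesis (SETH) [13], the factor $U$ in the running time of the minimum cut method cannot be replaced by $U^{1-\delta}$ by any algorithm.

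The two guarantees of [11] also turn out to differ in complexity. For these coefficients the lower bound is NP-hard to compute, whereas a 2-approximation can be found in polynomial time.

The closest earlier classifications concern other domains or other questions. On finite domains, the classification of optimization problems was reduced to that of feasibility problems in [14], and submodular functions are known to form a maximal tractable class [5]. Over the rationals, the same maximality holds among piecewise linear homogeneous functions [2], where multiplication by a positive constant does no harm. Over the integers, feasibility has been classified for relations definable from the order alone [3].

Section 2 describes lattices and their slopes, and Section 3 gives the polynomial algorithm. Section 4 contains the main reduction. The classification is completed in Section 5. Section 6 treats the lower bound and the 2-approximation.

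## 2. Lattice constraints and their slopes

We write $\wedge$ and $\vee$ for componentwise minimum and maximum, and $\mathbb N=\{0,1,2,\dots\}$. Negating all variables maps difference constraints to difference constraints and bounds to bounds. We use this symmetry twice.

Relations that are not lattices are disposed of by the vertex cover problem.

**Lemma 2.1.** *If some $R\in\Gamma$ is not a lattice, then (P$_\Gamma$) is NP-hard, even when the constants $c_{ij}$ and the finite bounds are bounded in terms of $R$.*

*Proof:* By symmetry, assume that $R$ is not closed under $\wedge$. Choose $\boldsymbol r,\boldsymbol s\in R$ with $\boldsymbol r\wedge\boldsymbol s\notin R$ and with $\|\boldsymbol r-\boldsymbol s\|_1$ minimum. Consider the box between $\boldsymbol r\wedge\boldsymbol s$ and $\boldsymbol r\vee\boldsymbol s$.

Suppose that the box contains a point $\boldsymbol t\in R$ other than $\boldsymbol r$, $\boldsymbol s$ and $\boldsymbol r\vee\boldsymbol s$. The distances from $\boldsymbol t$ to $\boldsymbol r$ and to $\boldsymbol s$ are less than $\|\boldsymbol r-\boldsymbol s\|_1$, so $\boldsymbol r\wedge\boldsymbol t$ and $\boldsymbol s\wedge\boldsymbol t$ belong to $R$. The distance between these two points is $\|\boldsymbol t-\boldsymbol r\wedge\boldsymbol s\|_1<\|\boldsymbol r-\boldsymbol s\|_1$. Hence their minimum, which is $\boldsymbol r\wedge\boldsymbol s$, belongs to $R$. This is a contradiction, so there is no such point.

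The vectors $\boldsymbol r$ and $\boldsymbol s$ are incomparable, so there are $i,j$ with $r_i>s_i$ and $s_j>r_j$. For two variables $y,z\in\{0,1\}$, introduce a vector $\boldsymbol t$ of new variables, confine it to $R$ and to the box, and require
$$y\ge t_i-r_i+1,\qquad z\ge t_j-s_j+1 .$$
These constraints can be met exactly when $y+z\ge1$. One copy for each edge of a graph expresses the vertex cover problem. ∎

Now let $R\subseteq\mathbb Z^r$ be a lattice. For $1\le i,j\le r$, including $i=j$, define
$$f_{ij}(t)=\inf\{x_j\mid \boldsymbol x\in R,\ x_i\ge t\}\in\mathbb Z\cup\{\pm\infty\}.$$
Each $f_{ij}$ is nondecreasing. The first part of the next lemma is a form of a theorem of Topkis [19].

**Lemma 2.2.** *Let $R$ be a Presburger relation that is a lattice.*

(i) *$R=\{\boldsymbol x\mid x_j\ge f_{ij}(x_i)\text{ for all }i,j\}$.*

(ii) *There are positive integers $K,q$ with the following property. On each of the half-lines $t>K$ and $t<-K$, each $f=f_{ij}$ is either constantly infinite, or is finite and satisfies*
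$$f(t+q)=f(t)+\lambda q$$
*whenever $t$ and $t+q$ lie in the half-line. Here $\lambda\ge0$ is a rational number depending on $f$ and the half-line.*

*Proof:* (i) Points of $R$ clearly satisfy the inequalities. Conversely, suppose that $\boldsymbol x$ does. For each $i,j$ there is then $\boldsymbol r^{ij}\in R$ with $r^{ij}_i\ge x_i$ and $r^{ij}_j\le x_j$. It follows that $\boldsymbol x=\bigvee_i\bigwedge_j\boldsymbol r^{ij}\in R$.

(ii) By monotonicity, $f$ is eventually finite or eventually constantly infinite in each direction. The graph of its finite part is a Presburger relation. By [10], it is a finite union of sets of the form $\boldsymbol a+\mathbb N\boldsymbol p_1+\dots+\mathbb N\boldsymbol p_s$. Each of these sets lies on a nonvertical line, since otherwise it would contain two points with the same first coordinate. Their projections on the first axis are eventually periodic in both directions. Thus, for suitable $K$ and $q$, the function $f$ is affine on each residue class modulo $q$ within a half-line on which it is finite. Monotonicity forces the slopes on the different classes to be equal and nonnegative. ∎

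The numbers $\lambda$ are the *slopes* of $R$. We say that $R$ has *unit slopes* if all of them are 0 or 1.

Whether a given relation is a lattice with unit slopes is decidable. Closure under $\wedge$ and $\vee$ is a sentence of Presburger arithmetic. The numbers in (ii) can be found by enumerating candidates and testing each by such a sentence.

## 3. A polynomial algorithm for unit slopes

Assume in this section that every relation in $\Gamma$ is a lattice with unit slopes. By Lemma 2.2, all constraints other than bounds can be written as $x_j\ge f(x_i)$, possibly with $i=j$. A difference constraint has $f(t)=t+c$. Fix $K$ and $q$ that serve for all relations in $\Gamma$.

Partition $\mathbb Z$ into $2K+3$ *pieces*: the two half-lines and the single points between them. A *cell* is a product of $n$ pieces. On each piece, each $f$ is either constant, possibly infinite, or agrees with a nondecreasing function on $\mathbb Z$ that satisfies $f(t+q)=f(t)+q$.

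Inside a cell we use a substitution of the kind employed in [6]. Let
$$x_{jr}=\left\lfloor\frac{x_j+r}{q}\right\rfloor\qquad(r=0,\dots,q-1).$$
Then $x_j=\sum_rx_{jr}$. This is a bijection between the integers $x_j$ and the integer vectors satisfying
$$x_{j0}\le x_{j1}\le\dots\le x_{j,q-1}\le x_{j0}+1 .$$
Bounds on $x_j$ become bounds on the $x_{jr}$. Write $a^+=\max\{a,0\}$.

**Lemma 3.1.** *Let $x_i$ range over a piece on which $f$ is finite. Then*
$$(f(x_i)-x_j)^+=\sum_{r=0}^{q-1}(T_r-x_{jr})^+,$$
*where each $T_r$ is either an integer constant or one of the variables $x_{ir'}$ plus an integer constant.*

*Proof:* Put $T_r=\lfloor(f(x_i)+r)/q\rfloor$. The numbers $T_r-x_{jr}$ add up to $f(x_i)-x_j$, and no two of them have opposite signs. This gives the identity.

If $f$ is constant on the piece, so is $T_r$. Otherwise $T_r$ is a nondecreasing integer function of $x_i$ that grows by exactly 1 when $x_i$ grows by $q$. It therefore equals $\lfloor(x_i+r')/q\rfloor$ plus a constant, for some $r'$. ∎

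In particular, the feasible points in one cell are described by difference constraints and bounds on the $x_{jr}$. There are exponentially many cells, and we choose among them by submodular minimization.

**Theorem 3.2.** *If every relation in $\Gamma$ is a lattice with unit slopes, then in polynomial time one can find an optimal solution of (P$_\Gamma$) or determine that it is infeasible or unbounded.*

*Proof:* Suppose first that all bounds are finite and that the box they define is nonempty. Replace the values $\pm\infty$ of each $f$ by $\pm B_0$, where $B_0$ exceeds in absolute value all bounds and all finite values of the functions on the box. Within the box, the constraints are unchanged and the functions remain nondecreasing. Define
$$\Phi(\boldsymbol x)=\boldsymbol w\cdot\boldsymbol x+M\sum(f(x_i)-x_j)^+,$$
where the sum is over the constraints, and $M$ is an integer exceeding twice the maximum of $|\boldsymbol w\cdot\boldsymbol x|$ on the box. If the program is feasible, its optimal solutions are the integer minimizers of $\Phi$ on the box.

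The function $\Phi$ is submodular:
$$\Phi(\boldsymbol x\wedge\boldsymbol y)+\Phi(\boldsymbol x\vee\boldsymbol y)\le\Phi(\boldsymbol x)+\Phi(\boldsymbol y).$$
Indeed, $(f(x_i)-x_j)^+$ is the sum over integers $t$ of the indicators of "$f(x_i)\ge t$ and $x_j<t$", and each of these is submodular.

For each $j$, the pieces that meet $[l_j,u_j]$ form a chain. So the cells that meet the box form a product of chains. For such a cell $\kappa$, let $g(\kappa)$ be the minimum of $\Phi$ over its points in the box. If $\boldsymbol x\in\kappa$ and $\boldsymbol y\in\kappa'$, then $\boldsymbol x\wedge\boldsymbol y\in\kappa\wedge\kappa'$ and $\boldsymbol x\vee\boldsymbol y\in\kappa\vee\kappa'$. Applying this to minimizers shows that $g$ is submodular.

To evaluate $g(\kappa)$, apply Lemma 3.1. Replace each term $(T_r-x_{jr})^+$ by $e-x_{jr}$, where $e$ is a new variable with $e\ge T_r$ and $e\ge x_{jr}$. The result is a linear objective over difference constraints and bounds, which linear programming minimizes in integers. A submodular function on a product of chains can be minimized in time polynomial in the total length of the chains, given an evaluation oracle [18]. We thus obtain a minimizer of $\Phi$. If it violates a constraint, the program is infeasible.

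Now allow infinite bounds. Within each cell the problem is an integer program of polynomial size. The standard estimates [17, Chapter 17] give a number $B$ of polynomial length with the following properties.

- If the program is feasible, it has a solution in $[-B,B]^n$.
- If its optimum is finite, it has an optimal solution there.
- If it is unbounded, there are integer vectors $\boldsymbol x,\boldsymbol d\in[-B,B]^n$ with $\boldsymbol w\cdot\boldsymbol d\le-1$ such that $\boldsymbol x+t\boldsymbol d$ is feasible for all $t\in\mathbb N$.

Solve the program within $[-B,B]^n$ and within $[-B',B']^n$, where $B'=B+B(2B\|\boldsymbol w\|_1+1)$. A feasible program is unbounded exactly when the second optimum is smaller than the first. ∎

## 4. Integer optimization with an expanding constraint

Call a function $F:\mathbb N\to\mathbb N$ *expanding* if $F(t+1)\ge F(t)+2$ for all $t$. We show that equations $v'=F(v)$, together with difference constraints, make optimization hard. No arithmetic property of $F$ is needed.

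The feasible set is a lattice, so a constraint saying that two bits are complementary is not available. Instead, we store bits as the positions of markers in a window of two consecutive integers. The function $F$ stretches this window to one of at least three integers, inside which a new window has two possible positions. The position chosen supplies a new bit, and the middle integer, read relative to the new window, supplies its complement.

Moving an old marker into the new window has a cost that depends on the new bit. For two complementary markers, however, the costs always add up to 1. Hence every sequence of choices has the same cost.

**Lemma 4.1.** *Let $F$ be expanding. From a formula in conjunctive normal form one can construct in polynomial time an integer program with the following properties.*

(i) *Its constraints are difference constraints with constants in $\{0,\pm1,\pm2\}$, one equation $x^0=0$, and equations $v'=F(v)$. All variables are nonnegative in every solution.*

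(ii) *Its objective is affine with integer coefficients, and the minimum is the least number of clauses falsified by a truth assignment.*

(iii) *On the solutions of the difference constraints alone, the absolute value of the objective is at most a number computable in polynomial time.*

*Proof:* Let the Boolean variables be $p_1,\dots,p_N$, and let $L_k$ be the set of the $2k$ literals on $p_1,\dots,p_k$. Superscripts below denote stages.

*The constraints.* Stage $k$ $(k=0,\dots,N)$ has a variable $x^k$ and a *marker* $y^k_\ell$ for each $\ell\in L_k$. If $k<N$, it has one more marker, for $\ell=p_{k+1}$. We require $x^0=0$ and, for every marker,
$$0\le y^k_\ell-x^k\le1. \tag{1}$$
Write $\beta^k_\ell$ for the bit $y^k_\ell-x^k$.

For $k\ge1$, put $p=p_k$ and add variables $z^k,d^k_\ell,a^k_\ell$ subject to
$$z^k=F(x^{k-1}), \tag{2}$$
$$z^k\le d^k_\ell\le z^k+2,\qquad d^k_\ell\le F(y^{k-1}_\ell)\qquad(\ell\in L_{k-1}\cup\{p\}), \tag{3}$$
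$$y^k_p=d^k_p,\qquad y^k_{\bar p}=z^k+1, \tag{4}$$
$$z^k\le a^k_\ell\le d^k_\ell,\qquad a^k_\ell\le y^k_\ell\qquad(\ell\in L_{k-1}). \tag{5}$$
In (3), each value of $F$ is held by an additional variable of stage $k$.

A clause $\ell_1\vee\dots\vee\ell_s$ is the disjunction of the mutually exclusive *terms*
$$\bar\ell_1\wedge\dots\wedge\bar\ell_{i-1}\wedge\ell_i\qquad(i=1,\dots,s).$$
For each term $\tau$ of each clause, add a variable $g_\tau$ to stage $N$, with $x^N\le g_\tau\le y^N_\ell$ for all literals $\ell$ of $\tau$. Property (i) is now clear.

*The objective.* Define
$$A_k=\sum_{\ell\in L_{k-1}\cup\{p_k\}}\bigl(2\beta^{k-1}_\ell-(d^k_\ell-z^k)\bigr),$$
$$B_k=\sum_{\ell\in L_{k-1}}\bigl(d^k_\ell+y^k_\ell-2a^k_\ell\bigr)-(k-1),$$
$$C=(\text{number of clauses})-\sum_\tau(g_\tau-x^N).$$
Each of these is a constant plus a combination of differences that the difference constraints confine to $[-2,2]$. So all of them lie in $[-H,H]$ for some polynomially bounded integer $H$. Give
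$$A_1,B_1,A_2,B_2,\dots,A_N,B_N,C$$
the weights $(2H+1)^{2N},\dots,(2H+1)^1,1$, and take the weighted sum as the objective. This proves (iii). Minimizing the objective is the same as minimizing the displayed sequence lexicographically.

*One stage.* Call stage $k$ *consistent* if $\beta^k_\ell+\beta^k_{\bar\ell}=1$ for all $\ell\in L_k$. Stage 0 is consistent. Suppose that stage $k-1$ is consistent, and put $\xi_k=\beta^{k-1}_{p_k}$.

If $\beta^{k-1}_\ell=0$, then (2) and (3) force $d^k_\ell=z^k$. If $\beta^{k-1}_\ell=1$, then $F(y^{k-1}_\ell)\ge z^k+2$, and the largest value that (3) allows is $d^k_\ell=z^k+2$. Thus $A_k\ge0$, with equality exactly when
$$d^k_\ell=z^k+2\beta^{k-1}_\ell\qquad(\ell\in L_{k-1}\cup\{p_k\}). \tag{6}$$

Assume (6). By (4), the two markers of $p_k$ are at $z^k+2\xi_k$ and $z^k+1$. Then (1) forces
$$x^k=z^k+\xi_k,\qquad\beta^k_{p_k}=\xi_k,\qquad\beta^k_{\bar p_k}=1-\xi_k .$$
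For $\ell\in L_{k-1}$ it follows that
$$y^k_\ell-d^k_\ell=(\xi_k-\beta^{k-1}_\ell)+(\beta^k_\ell-\beta^{k-1}_\ell).$$
Both summands are nonnegative if $\beta^{k-1}_\ell=0$, and both are nonpositive if $\beta^{k-1}_\ell=1$. Hence, by (5),
$$d^k_\ell+y^k_\ell-2a^k_\ell\ \ge\ |y^k_\ell-d^k_\ell|\ =\ |\xi_k-\beta^{k-1}_\ell|+|\beta^k_\ell-\beta^{k-1}_\ell| .$$
By consistency, the terms $|\xi_k-\beta^{k-1}_\ell|$ contribute exactly 1 for each of the $k-1$ complementary pairs. Therefore $B_k\ge0$, with equality exactly when
$$\beta^k_\ell=\beta^{k-1}_\ell,\qquad a^k_\ell=\min\{d^k_\ell,y^k_\ell\}\qquad(\ell\in L_{k-1}). \tag{7}$$
In that case stage $k$ is consistent. Conversely, for either value of $\xi_k$, the values prescribed by (2), (4), (6) and (7) satisfy (1)–(5).

*Conclusion.* By induction, the lexicographic minimum of $(A_1,B_1,\dots,A_N,B_N)$ is the zero vector. Apart from the variables $g_\tau$, it is attained by exactly one solution for each $\boldsymbol\xi\in\{0,1\}^N$. In that solution, $\beta^N_\ell$ is the truth value of $\ell$ under $\boldsymbol\xi$. The largest possible value of $g_\tau-x^N$ is then the truth value of $\tau$. So the least value of $C$ is the number of clauses falsified by $\boldsymbol\xi$, which proves (ii). ∎

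**Theorem 4.2.** *Consider the minimization of a linear function over the integer solutions of monotone inequalities with coefficients in $\{0,\pm1,\pm2\}$.*

(i) *The problem is NP-hard even when all weights and right-hand sides belong to $\{0,\pm1,\pm2\}$ and no further bounds are given.*

(ii) *Assume SETH, and let $\delta>0$. For variables between 0 and $U$ and weights in binary, no algorithm runs in time $U^{1-\delta}$ times a polynomial in the input length.*

(iii) *For every $N$ there is such a system, with $O(N^2)$ variables and inequalities and a bounded solution set, whose integer hull has no linear extended formulation with fewer than $2^{\Omega(N)}$ inequalities.*

*Proof:* Apply Lemma 4.1 with $F(t)=2t$. The equation $v'=2v$ is a pair of monotone inequalities.

(i) To each variable $v$ attach a chain $v_0=v$, $v_{i+1}=2v_i$. Distribute the weight of $v$ over this chain according to its binary expansion. All weights are then in $\{0,\pm1\}$.

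(ii) Constraints (1), (2) and (4) give $x^k\le2x^{k-1}+1$. Hence $x^k\le2^k-1$, and every variable of the program in Lemma 4.1 is at most $U=2^N$. The algorithm would decide satisfiability in time $2^{(1-\delta)N}$ times a polynomial, contrary to SETH.

(iii) Take the formula with no clauses. The $2^N$ optimal solutions span a face of the integer hull. In these solutions, for $i<k$,
$$a^k_{p_i}-z^k=\min\{2\xi_i,\ \xi_i+\xi_k\}=\xi_i+\xi_i\xi_k .$$
So a linear map takes this face onto the correlation polytope, the convex hull of the vectors $(\xi_i\xi_k)_{i\le k}$. Every extended formulation of that polytope has $2^{\Omega(N)}$ inequalities [9]. ∎

The exponent in (ii) is the right one. The graph of [12], combined with the maximum flow algorithm of [4], gives time $U^{1+o(1)}$ times a polynomial.

Note also that for $F(t)=2t$ we may multiply the variables of stage $k$ by $2^{N-k}$, which turns each equation $v'=2v$ into $v'=v$. Thus optimization over difference constraints is NP-hard when each variable must be a multiple of a power of two specified in the input.

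## 5. The classification

It remains to extract an expanding function from an arbitrary slope other than 0 and 1. For positive integers $P\ne Q$, call $\{(Qt,Pt)\mid t\in\mathbb N\}$ a *ray*.

**Lemma 5.1.** *For every fixed ray $E$, the problem (P$_{\{E\}}$) is NP-hard. The hard instances are feasible, have property (iii) of Lemma 4.1, and have only solutions of polynomial length. Their constants $c_{ij}$ and finite bounds are bounded in terms of $E$.*

*Proof:* By exchanging the two coordinates, assume $P>Q$. A chain of $s$ constraints $E$ defines a ray of ratio $(P/Q)^s$, because the admissible first coordinates are the nonnegative members of a nonzero subgroup of $\mathbb Z$. So we may assume $P\ge2Q$. Then $F(t)=\lceil Pt/Q\rceil$ is expanding.

Take the program of Lemma 4.1 for this $F$. Represent each variable $v$ by a pair $(V,\hat V)\in E$, so that $V=Qv$ and $\hat V=Pv$. Multiply the difference constraints and the objective by $Q$, and write them in the variables $V$. The equation $v'=F(v)$ becomes
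$$0\le V'-\hat V\le Q-1,$$
which is a pair of difference constraints. Since $F$ grows linearly, all variables are at most $2^{O(N)}$. The other assertions follow from Lemma 4.1. ∎

A side constraint may give only an inequality, and its boundary may be a staircase. We use the objective to select a ray from this boundary.

**Lemma 5.2.** *If a lattice $R\in\Gamma$ has a slope $\lambda\notin\{0,1\}$, then (P$_\Gamma$) is NP-hard, even when the constants $c_{ij}$ and the finite bounds are bounded in terms of $R$.*

*Proof:* Suppose first that $f=f_{ij}$ has slope $\lambda$ on the half-line $t>K$. The inequality $y\ge f(t)$ can be imposed by introducing a vector $\boldsymbol r\in R$ of new variables with $r_i\ge t$ and $r_j\le y$.

On the half-line, $f(t)-\lambda t$ has period $q$. Let $\mu$ be its minimum, and let $T$ be the set of $t>K$ at which the minimum is attained. Fix $t_1\in T$, and put
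$$D=\{d\mid0\le d<q,\ t_1+d\in T\}.$$
Note that $0\in D$. For two variables $v,v'$, consider the system
$$v\ge0,\qquad y_d\ge f(v+t_1+d)\quad(d\in D),\qquad v'=y_0-f(t_1), \tag{8}$$
where the shifts are implemented by difference constraints. Its *penalty* is
$$\pi=q\sum_{d\in D}\bigl(y_d-\lambda(v+t_1+d)-\mu\bigr).$$
This is an affine function with integer coefficients, and it is nonnegative on the solutions of (8).

The penalty can vanish exactly when $v+t_1+D\subseteq T$. Since $t_1+D$ represents all residues of $T$ modulo $q$, this says that translation by $v$ maps that set of residues onto itself. The integers with this property form a subgroup $Q\mathbb Z$ containing $q$. When the penalty vanishes, $v'=\lambda v$. Hence the pairs $(v,v')$ that admit zero penalty form the ray $E$ with parameters $Q$ and $P=\lambda Q$.

Take a hard instance for $E$ from Lemma 5.1. Replace each constraint $E$ by a copy of (8), and add $M\pi$ to the objective for each copy. Choose $M$ greater than twice the bound in property (iii). That bound remains valid, because the difference constraints have been kept. Since the instance is feasible, all penalties vanish at an optimum, and the optimal value is unchanged.

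If the slope belongs to the half-line $t<-K$, use $v\le0$ and shifts by $-d$ instead. The same argument produces $-E$ for a ray $E$, and we negate all variables in the instance of Lemma 5.1. ∎

Theorem 3.2 and Lemmas 2.1 and 5.2 together give the main result.

**Theorem 5.3.** *Let $\Gamma$ be a fixed finite set of Presburger relations.*

(i) *If every relation in $\Gamma$ is a lattice with unit slopes, then (P$_\Gamma$) is solvable in polynomial time, with all data in binary.*

(ii) *Otherwise (P$_\Gamma$) is NP-hard. With weights in binary, this holds even when the constants $c_{ij}$ and the finite bounds are bounded in terms of $\Gamma$.*

For ordinary linear inequalities, the difference constraints need not be supplied.

**Corollary 5.4.** *Fix nonzero integers $a_1,\dots,a_r$, with $r\ge2$. Consider linear optimization in bounded integer variables, with data in binary, when every constraint other than the bounds has the form $a_1x_{j_1}+\dots+a_rx_{j_r}\ge c$. This problem is polynomial if $r=2$ and $a_1=-a_2$, and is NP-hard otherwise.*

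*Proof:* The first case is that of difference constraints. In the remaining cases, we may keep any two of the coefficients by fixing the other variables at 0. If two coefficients are equal, we obtain $x+y\ge1$ or $x+y\le1$, and with it the vertex cover or the independent set problem.

Otherwise there are two coefficients $\alpha,\gamma$ with $|\alpha|\ne|\gamma|$. After dividing by their greatest common divisor, we may take them to be coprime. Since the variables are bounded, an inequality can be turned into an equation by giving its slack a large weight.

We simulate the instance of Lemma 5.1 for $E=\{(\gamma^2t,\alpha^2t)\mid t\in\mathbb N\}$, with bounds large enough to retain all its solutions. Represent each variable $v$ by two variables with $\alpha V+\gamma V^*=0$. This equation is solvable exactly when $V=|\gamma|v$ for an integer $v$. The inequality $\alpha W+\gamma V^*\ge c$ then reads $\alpha(W-V)\ge c$, so all difference constraints are available. Finally, $(v,v')\in E$ is expressed by $V\ge0$ and $\alpha V^*+\gamma V'=0$. ∎

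## 6. The lower bound and the 2-approximation

We now turn to the problem of [11], which we denote by (IP). It asks for the minimum of $\boldsymbol w\cdot\boldsymbol x$, where $\boldsymbol w\ge\boldsymbol 0$, over the set $S$ of integer vectors in $[0,U]^n$ that satisfy given inequalities with at most two variables each. If no upper bounds are given, a number $U$ of polynomial length can be imposed without changing the optimum [17, Chapter 17].

The *doubled system* of [11] has two vectors of variables, $\boldsymbol x$ and $\boldsymbol y$. Bounds and monotone inequalities are imposed on each vector. An inequality $ax_i+bx_j\ge c$ with $ab>0$ is replaced by
$$ax_i+by_j\ge c,\qquad ay_i+bx_j\ge c .$$
This system is monotone in $(\boldsymbol x,-\boldsymbol y)$. The *half-integral bound* is the minimum of $\frac12\boldsymbol w\cdot(\boldsymbol x+\boldsymbol y)$ over its integer solutions.

**Corollary 6.1.** *For data in binary, computing the half-integral bound is NP-hard even when all constraint coefficients belong to $\{0,\pm1,\pm2\}$.*

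*Proof:* Take the program of Lemma 4.1 with $F(t)=2t$ and $U=2^N$. Replace each variable $v$ of negative weight by $U-v$. This gives an instance of (IP), whose nonmonotone inequalities are exactly those joining a replaced variable to one that was not replaced.

Given a solution of the doubled system, exchange $x_j$ and $y_j$ for every replaced variable. The result is a pair of points of $S$ with the same sum. Hence the half-integral bound equals the integer optimum. ∎

The approximation algorithm of [11] begins by computing this bound. We avoid that step and use only feasibility tests. An *oracle call* decides whether the doubled system, with additional bounds, has an integer solution. A *box query* asks whether $S$ meets a given box.

**Lemma 6.2.** *The set $S$ is closed under the componentwise median of three vectors. If $S\ne\emptyset$, a box query can be answered by one oracle call. Whether $S\neq\emptyset$ can be decided with polynomially many calls.*

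*Proof:* Consider three pairs $(s,t)$ satisfying $as+bt\ge c$, with componentwise median $(s^*,t^*)$. At least two of them have $as\le as^*$, and at least two have $bt\le bt^*$. One pair has both properties, so $as^*+bt^*\ge c$. This proves the first assertion.

Let $\boldsymbol z\in S$, and let $(\boldsymbol x,\boldsymbol y)$ solve the doubled system. Then the median of $\boldsymbol x,\boldsymbol y,\boldsymbol z$ belongs to $S$. For a nonmonotone inequality, apply the observation above to $(x_i,y_j)$, $(y_i,x_j)$ and $(z_i,z_j)$. This is the rounding lemma of [11].

If $\boldsymbol x$ and $\boldsymbol y$ lie in a box, so does this median. Conversely, a point of $S$ gives a solution of the doubled system with $\boldsymbol x=\boldsymbol y$. Hence $S$ meets a box exactly when the doubled system has an integer solution with both vectors in that box.

To test whether $S\ne\emptyset$, bisect the ranges of the variables one after another. Keep the lower half when the oracle answers yes for it, and the upper half otherwise. The process ends with a single point. If $S$ is nonempty, that point belongs to $S$, so it suffices to check the point. ∎

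**Theorem 6.3.**

(i) *In polynomial time, with polynomially many oracle calls, one can find a 2-approximate solution of (IP) or determine that it is infeasible.*

(ii) *Fix an integer $b\ge2$. If every nonzero constraint coefficient is of the form $\pm b^s$ with $s\in\mathbb N$, this can be done in polynomial time without an oracle. The bounds may be in binary, and upper bounds may be absent.*

*Proof:* (i) By Lemma 6.2, we may assume that $S\ne\emptyset$ and that box queries are available. Put $\varepsilon=1/(4n)$, and define thresholds
$$t_0=0,\qquad t_{r+1}=\lfloor(1+\varepsilon)t_r\rfloor+1 .$$
Only $O(n\log(U+2))$ of them are at most $U$. An integer in $[t_r,t_{r+1})$ is at most $(1+\varepsilon)t_r$.

Map each $\boldsymbol x\in S$ to the vector of truth values of the statements $x_j\ge t_r$, for $r\ge1$ and $t_r\le U$. Give such a statement the weight $w_j(t_r-t_{r-1})$. The total weight of the true statements then lies between $\boldsymbol w\cdot\boldsymbol x/(1+\varepsilon)$ and $\boldsymbol w\cdot\boldsymbol x$.

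This map commutes with medians. Its image is therefore closed under majority, and so is the solution set of the clauses of length at most two that are valid on it [16]. The validity of each such clause is decided by one box query. Apply the 2-approximation algorithm of [11] for minimum weight 2-satisfiability to the resulting formula. The assignment found specifies a box that meets $S$, and bisection gives a point of $S$ in that box. Its cost is at most $2(1+\varepsilon)$ times the optimum.

To remove $\varepsilon$, repeat the procedure for every $j$ and every $h\in\{0,1,2,4,\dots\}$ with $h\le U$. In each run, impose $x_j\ge h$ and shift $x_j$ by $h$. Skip runs in which the resulting set is empty, and return the best solution found.

Let $\boldsymbol x^*$ be optimal, with value $Z$. If $Z=0$, a run with $h=0$ is exact. Otherwise choose $j$ with $w_jx_j^*\ge Z/n$, and $h$ with $h\le x_j^*<2h$. Then $w_jh\ge Z/(2n)=2\varepsilon Z$, and this run has cost at most
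$$w_jh+2(1+\varepsilon)(Z-w_jh)\ \le\ 2Z+2\varepsilon Z-w_jh\ \le\ 2Z .$$

(ii) De Vlas [20] proved that, for fixed $b$, integer feasibility of systems of inequalities $b^sx-b^{s'}y\le c$ is decidable in polynomial time. The doubled system has this form in $(\boldsymbol x,-\boldsymbol y)$. Bounds are written as differences with a variable $z$, which is forced to be zero by $z=z'$ and $bz=z'$. So every oracle call takes polynomial time. ∎

**Notes.** Theorem 5.3 classifies optimization, and makes no claim about the complexity of feasibility in its hard cases. Its reductions use weights in binary; hardness with all data bounded is proved for the systems of Theorem 4.2. The exact results are unconditional except for Theorem 4.2(ii), which assumes SETH. Carrying each bit together with its complement, as in Lemma 4.1, is borrowed from the standard simulation of Boolean circuits by monotone ones.
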